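\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{problem}{\bf Problem}
\newtheorem{assumption}{\bf Assumption}

\title{Nonexistence of Optimal Control and the Cost of $k$ Swings in the
Minimum-Energy Pendulum Swing-Up Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats the infinite-horizon problem of raising a frictionless pendulum from rest at the hanging position at least quadratic control cost. Sakamoto suggested, from numerical evidence, that no optimal control exists. We prove that the infimum is zero and that there is not even a local minimizer. We then limit the number of swings to $k$. For every $k$, the least cost $J_k$ is attained by an extremal with exactly $k$ swings, and $J_{k+1}<J_k$. For large $k$ this is the only swing-up extremal with $k$ swings, up to reflection, and $kJ_k$ converges to an explicit constant. The proofs rest on an exact reduction of the associated Hamiltonian system on its zero level. We also show that the hanging equilibrium of that system lies in the closure of the stable manifold of the upright one, although no heteroclinic orbit joins them. These results hold for one-degree-of-freedom systems with analytic, even, periodic potential and input gain, one nondegenerate minimum and maximum per period, and nonzero gain at the minimum. For the pendulum, the monodromy matrix of every free oscillation is proved to be a single Jordan block of size four.
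\end{abstract}

\section{Introduction}
Swinging up a pendulum is a standard test of nonlinear control design. It can be done by pumping energy into the oscillation \cite{AF}, or by solving an optimal control problem through the stable manifold of a Hamiltonian system \cite{HS}. The second approach produces several competing solutions from one initial state \cite{HS,OH} and a nonsmooth value function \cite{HY}. One of the solutions is optimal when the cost satisfies a detectability condition \cite{S22}.

Sakamoto \cite{S} examined a pendulum on a cart when only the control is penalized, so that detectability fails. The main proposition there is that the hanging equilibrium of the Hamiltonian system is unstable. That paper also reports computed swing-ups with up to $107$ swings and decreasing costs, and finds numerically that the monodromy matrices of the free oscillations are single Jordan blocks. It raises the possibility of infinitely many locally optimal controls, asks about heteroclinic orbits between the two equilibria, and leaves the nonexistence of an optimal control open.

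In this paper we settle these questions for the pendulum started at rest at the hanging position, and more generally for the oscillators of Assumption~\ref{as}. For every $k$ there is a cheapest swing-up with at most $k$ swings. It can be taken to be an extremal with exactly $k$ swings, and its cost $J_k$ decreases strictly with $k$ (Theorem~\ref{th:exist}). For large $k$ there is no other swing-up extremal with $k$ swings, apart from its mirror image, and $J_k\sim L^2/k$ with $L$ given by quadratures (Theorem~\ref{th:large}). Without the limit on the number of swings, no control is optimal, even locally (Theorem~\ref{th:non}). The instability in \cite{S} is strengthened to the statement that orbits from arbitrarily near the hanging equilibrium converge to the upright one (Corollary~\ref{co:unst}). Yet there is no heteroclinic orbit (Theorem~\ref{th:het}). For the pendulum, the Jordan structure holds at every amplitude (Theorem~\ref{th:jordan}).

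The key step is an exact identity: on the zero level of the Hamiltonian, the ratio of the velocity to a costate increases at a rate that depends only on the position. The other ingredients have precedents. Position is used as the independent variable along monotone laps of second-order Lagrangian systems in \cite{BV}. Averaging is developed for control systems in \cite{BP} and near separatrices in \cite{N}; we prove directly the estimates we need, which include derivatives. The closest counting results concern minimum time. Ovseevich \cite{O} finds the asymptotic number of switchings for a weakly actuated pendulum by a Poincar\'e map, and in \cite{TKI} transfers of a variable-length pendulum are optimized for each number of passages. For linear systems, controllability with vanishing energy is characterized in \cite{PZ}.

\section{Problem setting}\label{sec:set}
We consider
\begin{equation}\label{eq:sys}
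\dot q=v,\qquad \dot v=-U'(q)+b(q)u,\qquad J=\int_0^\infty u^2\,dt .
\end{equation}
The following is assumed throughout.
\begin{assumption}\label{as}
$U$ and $b$ are real analytic, even and $2q_*$-periodic. Moreover, $U(0)=0$, $U'>0$ on $(0,q_*)$, $U''(0)>0>U''(q_*)$ and $b(0)\ne0$.
\end{assumption}
We scale $q,t,u$ so that $U''(0)=1$, $U(q_*)=1/2$ and $b(0)=1$. The energy $E=v^2/2+U(q)$ satisfies $\dot E=buv$.

With the angle $y$ measured from the hanging position and the force $F$ on the cart, the pendulum of \cite{S} is
\[
ml(\tfrac13+\sin^2y)\ddot y+ml\dot y^2\sin y\cos y+mg\sin y=F\cos y .
\]
Take $\sqrt{l/(3g)}$ as the unit of time and put $F=2mgu$. This gives (\ref{eq:sys}) with
\begin{equation}\label{eq:pend}
q=\frac12\int_0^y\sqrt{1+3\sin^2\eta}\,d\eta,\qquad U=\frac12\sin^2\frac y2,\qquad b=\frac{\cos y}{\sqrt{1+3\sin^2y}} .
\end{equation}
Assumption~\ref{as} holds, and the physical cost is $4m^2g^2\sqrt{l/(3g)}\,J$. Note that $b$ vanishes at the horizontal position.

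A \emph{swing-up} is a solution of (\ref{eq:sys}) with $u\in L^2(0,\infty)$ that starts at $(0,0)$ and converges to $(q_*,0)$, with $q$ taken modulo $2q_*$. Its \emph{number of swings} is the least number of intervals into which time can be divided so that $q$ is monotone on each. Let $J_k$ be the infimum of $J$ over swing-ups with at most $k$ swings. The reflection $(q,u)\mapsto(-q,-u)$ preserves the cost and the number of swings.

The associated Hamiltonian is $H=p_1v-p_2U'+\frac12b^2p_2^2$, with $u=bp_2$. It agrees with that of \cite{S} up to the above changes of variables and a constant factor in the costate. With $w=p_2$ and $\dot w=-p_1$, the Hamiltonian system reads
\begin{equation}\label{eq:ham}
\ddot q=-U'+b^2w,\qquad \ddot w=-U''w+bb'w^2,\qquad H=-v\dot w-wU'+\tfrac12b^2w^2 .
\end{equation}
In the coordinates $(q,v,w,\dot w)$, it has the hanging equilibrium $O=(0,0,0,0)$ and the hyperbolic upright equilibria $O_\pm=(\pm q_*,0,0,0)$.

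A \emph{swing-up extremal} is a solution of (\ref{eq:ham}) with $q(0)=v(0)=0$ that converges to an upright equilibrium. It has $H=0$, so $w(0)=0$. Up to reflection, it is therefore one of the orbits
\[
z_a(t),\qquad z_a(0)=(0,0,0,a),\qquad a>0 .
\]

\noindent{\em Problem statement:}
\begin{problem}\label{p1}
Find the swing-up extremals and their costs, and decide in what sense they are optimal.
\end{problem}
\begin{problem}\label{p2}
Decide whether an orbit of (\ref{eq:ham}) connects $O$ to $O_\pm$, and determine the Floquet structure of the free oscillations between them.
\end{problem}
Below, $c$ and $C$ denote positive constants depending only on $U$ and $b$. Dependence on a further parameter is shown by a subscript.

\section{Reduction on the zero level of the Hamiltonian}
The set $\Sigma=\{H=0,\ (w,\dot w)\ne(0,0)\}$ is invariant under (\ref{eq:ham}). On $\Sigma$, define
\[
\tau=\frac{2v}{w}\quad(w\ne0),\qquad \tau=\frac{b^2w-2U'}{\dot w}\quad(\dot w\neq0).
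\]
The equation $H=0$ says that the two expressions agree where both are defined. Where $w\ne0$,
\[
\dot vw-v\dot w=(-U'+b^2w)w+wU'-\tfrac12b^2w^2=\tfrac12b^2w^2 ,
\]
so $\dot\tau=b^2$. This extends by continuity to the zeros of $w$, which are isolated. We have obtained the following.
\begin{proposition}\label{pr:red}
Along each orbit in $\Sigma$ there is an analytic function $\tau(t)$ with
\begin{equation}\label{eq:clock}
\dot\tau=b^2,\qquad \tau w=2v,\qquad \tau\dot w=b^2w-2U',\qquad \dot E=\tfrac12\tau u^2 .
\end{equation}
Where $\tau>0$, the gain $\lambda=2/\tau$ satisfies
\begin{equation}\label{eq:red}
u=\lambda bv,\qquad \ddot q=-U'+\lambda b^2\dot q,\qquad \dot\lambda=-\tfrac12\lambda^2b^2,\qquad u^2\,dt=\lambda\,dE .
\end{equation}
\end{proposition}

Along $z_a$ we have $\tau(0)=0$. Thus $\lambda$ decreases from $+\infty$, and $E$ increases strictly. We follow $z_a$ only while $E<1/2$, which for a swing-up extremal is forever. Then $|q|<q_*$. At a zero of $v$ with $t>0$ we have $\ddot q=-U'\ne0$, so the motion turns. By (\ref{eq:red}) it then accelerates until it crosses $q=0$. In particular, a swing-up extremal has finitely many swings.

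Now suppose that an orbit of (\ref{eq:ham}) tends to $O$ as $t\to+\infty$. It has $H=0$. If it lies in $\Sigma$, then $\dot\tau\to1$, so $\tau>0$ eventually. Then $E\ge0$ is eventually nondecreasing with limit $0$. This forces $q\equiv0$ for large $t$, and so $w\equiv0$, a contradiction. Hence the orbit has $w\equiv0$, its energy is constant, and it is $O$. Since (\ref{eq:ham}) is reversible in time, we have answered the first part of Problem~\ref{p2}.
\begin{theorem}\label{th:het}
No orbit of (\ref{eq:ham}) other than $O$ tends to $O$ as $t\to+\infty$ or as $t\to-\infty$. In particular, there is no heteroclinic orbit between $O$ and $O_\pm$.
\end{theorem}

\section{Optimal swing-up with at most $k$ swings}
In this section, a \emph{motion} is a solution of (\ref{eq:sys}) of finite cost on an interval $(t_-,\infty)$, $t_-\ge-\infty$, that tends to $(0,0)$ at $t_-$ and to the upright position at $\infty$. A swing-up with one swing exists: apply a large constant control until $E=1/2$, which happens near $q=0$, and then switch it off.

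\subsection{Unfolding the swings}
We lay the swings side by side in consecutive wells of $U$. A \emph{profile} is a nondecreasing, absolutely continuous function $e$ on $[0,(2k-1)q_*]$ with end values $0$ and $1/2$. Put
\[
\gamma(s,e)=b(s)^2\sqrt{2(e-U(s))_+},\qquad I(e)=\int\frac{e'(s)^2}{\gamma(s,e(s))}\,ds,\qquad I_k=\inf_e I(e),
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. We claim that
\begin{equation}\label{eq:lower}
J\ge I_k\quad\text{for every motion with at most $k$ swings.}
\end{equation}

Stop the motion at the first time, possibly infinite, at which $E=1/2$. Before this time $|q|<q_*$. We may assume that the swings alternate in direction and that $v\ge0$ on the first. On the $j$th swing let
\begin{equation}\label{eq:unfold}
s(t)=2(j-1)q_*+(-1)^{j-1}q(t).
\end{equation}
Then $s$ is nondecreasing, $\dot s=|v|$ on each swing, $U(s)=U(q)$ and $b(s)=b(q)$. Define $P(s(t))=|b(q(t))u(t)|$ when $v(t)\ne0$, and $P=0$ at all other points. By change of variables,
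\[
\int_0^{s(t)}P\,ds=\int_{t_-}^t|\dot E|\,dt\ge E(t).
\]
So $e(s)=\min\{1/2,\int_0^sP\}$ is a profile with $e(s(t))\ge E(t)$, and $\gamma\ge b^2|v|$ at $s(t)$. Hence $I(e)\le\int P^2/\gamma\,ds\le\int u^2dt$. This proves (\ref{eq:lower}), and also $I_k<\infty$.

\subsection{The minimizing profile}
Since $\gamma$ is bounded, a minimizing sequence has a subsequence that converges uniformly and weakly in $H^1$. For $\eta>0$ the functional $\int e'^2/(\gamma+\eta)\,ds$ is lower semicontinuous under this convergence. So is $I$, which is their supremum. Thus a minimizer $e$ exists.

As $I(e)<\infty$, the function $e$ is locally constant on $\{e<U\}$. The last zero of $e$ is therefore a zero of $U$. After translating by a multiple of $2q_*$ and extending by the constant $1/2$, we may assume $e(s)>0$ for $s>0$.

Let $\Lambda=e'/\gamma$. We show that $\Lambda$ is essentially bounded on $\{s>s_1\}$ for each $s_1>0$. Choose $K$ so that $A_1=\{s<s_1:0<\Lambda\le K\}$ has positive measure. Suppose that $A_2=\{s>s_1:\Lambda>K\}$ has positive measure too. For small $\eta>0$, define a profile $e_\eta$ by
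\[
e_\eta'=(1+\eta\vartheta)e',\qquad \vartheta=\frac{1_{A_1}}{\int_{A_1}e'}-\frac{1_{A_2}}{\int_{A_2}e'} .
\]
Then $e_\eta\ge e$. Since $\gamma$ is nondecreasing in $e$,
\[
I(e_\eta)\le\int(1+\eta\vartheta)^2\Lambda e'\,ds=I(e)+2\eta\int\vartheta\Lambda e'\,ds+O(\eta^2)<I(e),
\]
which is impossible. Hence $\Lambda\le K$ almost everywhere on $\{s>s_1\}$.

Let $s_*=(2k'-1)q_*$, $k'\le k$, be the first maximum point of $U$ at which $e=1/2$, and put $\kappa=e-U$. At a zero of $\kappa$ in $(0,s_*)$ we have $0<U<1/2$, so $U'\ne0$. Near such a zero, $\kappa'=-U'+O(\sqrt{\kappa_+})$ almost everywhere. Thus $\kappa'$ is bounded away from $0$ there and has the sign of $-U'$. Each open slope of $U$ therefore carries at most one zero.

At the minima of $U$ in $(0,s_*)$ we have $\kappa>0$, and at the maxima $\kappa<0$. We also have $\kappa>0$ for small $s>0$, since $e$ is not constant there. The last rising slope carries no zero, since $e$ would then stay below $1/2$ up to $s_*$. So $\{\kappa>0\}\cap(0,s_*)$ consists of $k'$ intervals, one in each well. On each gap between them $e$ is constant, so the gap is symmetric about a maximum of $U$.

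\subsection{From the profile to an extremal}
On the $j$th interval, define $q$ by (\ref{eq:unfold}) and set
\[
dt=\frac{ds}{\sqrt{2\kappa}},\qquad v=(-1)^{j-1}\sqrt{2\kappa},\qquad u=\Lambda bv .
\]
Then (\ref{eq:sys}) holds. The zeros of $\kappa$ in $(0,s_*)$ are reached in finite time, and consecutive pieces join by the symmetry of the gaps. As $\Lambda$ is bounded near $s_*$, the upright position is not reached in finite time. We obtain a motion with $k'$ swings and cost $\int\Lambda^2\gamma\,ds=I_k$. Near each turning point, $\dot v$ has one sign and is bounded away from $0$.

Take $t_-<t'<t''$ with $v(t')v(t'')\ne0$. For $(\omega,\tilde u)$ near $(1,u)$ in $\mathbb R\times L^\infty(t',t'')$, solve
\[
\dot q=\omega v,\qquad \dot v=\omega(-U'+b\tilde u)
\]
from the same state at $t'$. The number of turning points does not change. If the state at $t''$ is also unchanged, rescaling time gives a motion with $k'$ swings, in which this piece costs $\omega\int\tilde u^2dt$. By (\ref{eq:lower}), $(1,u)$ is a local minimizer under this endpoint constraint.

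The endpoint map is a submersion. Indeed, a covector annihilating the range of its derivative gives a solution of the adjoint equation
\begin{equation}\label{eq:adj}
\ddot w=(b'u-U'')w
\end{equation}
with $bw\equiv0$, and $b(q(t))$ has finitely many zeros in $[t',t'']$. The Lagrange multiplier rule thus applies. Variation of $\tilde u$ gives $u=bw$ for a solution of (\ref{eq:adj}), so (\ref{eq:ham}) holds. Variation of $\omega$ gives $\int H\,dt=0$, so $H=0$. The functions $w=u/b$ agree on overlapping intervals. Hence the whole motion lifts to an orbit in $\Sigma$.

Since $\dot E\ge0$, (\ref{eq:clock}) gives $\tau\ge0$. Since $\dot\tau\to1$ as $t\to t_-$, the time $t_-$ is finite, and we take $t_-=0$. The linear equation (\ref{eq:adj}) has an integrable coefficient near $0$, so the orbit extends to $t=0$. As $t\to\infty$, $\tau$ stays away from $0$, and (\ref{eq:clock}) gives $(w,\dot w)\to(0,0)$. The motion is therefore a swing-up extremal, and $J_k=I_k$.

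\subsection{Adding a swing}
Let $t>0$ be small, and let $A\in(0,q_*)$ satisfy $U(A)=E(t)$ on this extremal. We replace its arc over $[0,t]$ as follows. First follow $q=-A\chi$ for one unit of time, where $\chi$ is a fixed smooth function that increases from $0$ to $1$ with zero end derivatives. This needs $u=O(A)$, and so costs at most $CE(t)$. Then move freely from $(-A,0)$ to $(q(t),v(t))$.

The new swing-up has $k'+1$ swings. By (\ref{eq:red}), the removed arc costs at least $\lambda(t)E(t)$, and $\lambda(t)\to\infty$ as $t\to0$. Therefore $J_{k'+1}<J_k$. As $J_k$ is nonincreasing in $k$, this forces $k'=k$. We have proved the following.
\begin{theorem}\label{th:exist}
For every $k\ge1$, the value $J_k$ is attained by a swing-up extremal with exactly $k$ swings, and $J_1>J_2>J_3>\dots>0$.
\end{theorem}

\section{Uniqueness and cost for many swings}
\subsection{Amplitude and phase}
The function $\xi(q)=\operatorname{sgn}(q)\sqrt{2U(q)}$ is an analytic diffeomorphism of $(-q_*,q_*)$ onto $(-1,1)$. Define an even function $\rho$ by $\rho(\xi(q))=b(q)^2/\xi'(q)$, and let
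\begin{equation}\label{eq:L}
\alpha(r)=\int_0^\pi\rho(r\sin\phi)\cos^2\phi\,d\phi,\qquad \ell(r)=\int_0^r\frac{dx}{\sqrt{\alpha(x)}},\qquad L=\ell(1).
\end{equation}
For the pendulum (\ref{eq:pend}), $\xi=\sin(y/2)$ and
\[
\rho(\xi)=\frac{(1-2\xi^2)^2}{\sqrt{(1-\xi^2)(1+12\xi^2-12\xi^4)}} .
\]

Write $\xi=r\sin\phi$ and $v=r\cos\phi$, so that $E=r^2/2$. Put $h=1-r$ and $D=\sqrt{1-\xi^2}$. Since $U''(q_*)<0$, the derivative $\xi'(q)$ is comparable to $D$. Hence
\begin{equation}\label{eq:rho}
0\le\rho\le C/D,\qquad|\rho'|\le C/D^3,\qquad\max\{\cos^2\phi,h\}\le D^2\le1 .
\end{equation}
In particular, $\alpha$ is continuous and positive on $[0,1]$, with $\alpha(0)=\pi/2$.

Let $0=t_0<t_1<\cdots$ be the zeros of $q$ along $z_a$. A subscript $j$ denotes the value at $t_j$, and we lift $\phi$ so that $\phi_j=j\pi$. Between $t_j$ and $t_{j+1}$, $|q|$ climbs to a turning point $A$ with speed at most $\xi(A)$. So $\tau_{j+1}-\tau_j\ge\xi(A)^{-1}\int_0^Ab^2dq\ge c$, and
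\begin{equation}\label{eq:lam}
\lambda_j\le C/j\qquad\text{for all }a>0 .
\end{equation}

By (\ref{eq:red}), $\dot\phi=\xi'(q)(1-\lambda\rho\sin\phi\cos\phi)$. By (\ref{eq:rho}), there is $\lambda_0>0$ such that the last factor lies in $[1/2,3/2]$ whenever $0\le\lambda\le\lambda_0$ and $r<1$. In this region $\phi$ serves as time:
\begin{equation}\label{eq:phase}
\frac{dr}{d\phi}=rQ\cos^2\phi,\qquad\frac{d\lambda}{d\phi}=-\frac{\lambda Q}{2},\qquad Q=\frac{\lambda\rho}{1-\lambda\rho\sin\phi\cos\phi}.
\end{equation}
It follows that
\begin{equation}\label{eq:crude}
0\le dr/d\phi\le C\lambda,\qquad 0\le d\tau/d\phi\le Ch^{-1/2}.
\end{equation}
Let $\partial$ denote $a\,\partial/\partial a$ at fixed $\phi$. We measure the dependence on $a$ by
\[
Z(\phi)=|\partial r|+\sqrt h\,|\partial\ln\lambda| .
\]

\subsection{Three estimates}
The following lemmas are proved in the Appendix. They describe the last ascent, the motion away from the separatrix, and the motion near it.
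\begin{lemma}\label{le:last}
If $\lambda_0$ is small enough, there is a smooth function $S$ on $[0,\lambda_0]$ with $1-C\lambda\le S(\lambda)\le1-c\lambda$ and the following property. Every swing-up extremal with $n+1$ swings and $\lambda_n\le\lambda_0$ satisfies $r_n=S(\lambda_n)$.
\end{lemma}
By (\ref{eq:lam}), we can fix $n_0$ so that $\lambda_n<\lambda_0$ whenever $n\ge n_0$. For such $n$, put
\[
F_n(a)=r_n-S(\lambda_n).
\]
This is a smooth function on the open set of $a>0$ for which $z_a$ reaches $t_n$ with $r_n<1$.
\begin{lemma}\label{le:bulk}
Fix $\delta\in(0,1/2)$ and put $\varepsilon=a\sqrt{\pi/2}$. For small $a$ there is a first index $\nu$ with $r_\nu>1-\delta$. As $a\to0$,
\[
\nu\varepsilon\to\ell(1-\delta),\qquad\frac1\varepsilon\int_0^{t_\nu}u^2dt\to\ell(1-\delta).
\]
For $a$ small enough, depending on $\delta$, we also have $c\varepsilon\le\lambda_\nu\le C\varepsilon$, $\partial r_\nu\ge c$ and $Z(\nu\pi)\le C$, with $c,C$ independent of $\delta$.
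\end{lemma}
\begin{lemma}\label{le:layer}
There is $\delta_0\in(0,1/2)$ with the following property. Let $\delta\le\delta_0$ and $F_n(a)=0$. Suppose that $\lambda\le\lambda_0$ and $h\le\delta$ at a phase $\phi_*\le n\pi$ of $z_a$. Then
\[
\lambda(\phi_*)\le2\lambda_n,\qquad\lambda_n(n\pi-\phi_*)\le C\delta,\qquad|\partial F_n-\partial r(\phi_*)|\le C\sqrt\delta\,Z(\phi_*).
\]
\end{lemma}

\subsection{Asymptotics}
Consider any sequence of pairs $(n,a)$ with $F_n(a)=0$ and $n\to\infty$. By (\ref{eq:lam}) and Lemma~\ref{le:last}, $\lambda_n\to0$ and $h_n\to0$.

We first show that $a\to0$. Take $\delta=\delta_0$, and let $\lambda_\delta$ and $\varepsilon_j=\lambda_jr_j\sqrt{\alpha(r_j)}$ be as in Appendix~\ref{ap:bulk}. For large $n$ there is a time $t_*<t_n$ at which $\lambda=\lambda_\delta>2\lambda_n$. By Lemma~\ref{le:layer}, $h(t_*)>\delta$. Let $t_N$ be the next zero of $q$. Until $t_N$ we have $h\ge\delta/2$, so $\lambda_N\ge c_\delta$ by (\ref{eq:crude}). For large $n$, Lemma~\ref{le:layer} then gives $h_N>\delta$ as well.

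Let $\nu\le n$ be the first index with $h_\nu<\delta$. By (\ref{eq:map}), (\ref{eq:lam}) and Lemma~\ref{le:layer},
\[
r(t_*)\le r_N\le C_\delta\varepsilon_N\le C_\delta\varepsilon_\nu\le C_\delta\lambda_n\to0 .
\]
Thus $b\to1$ uniformly on $[0,t_*]$. Since $\tau(t_*)=2/\lambda_\delta$, the times $t_*$ are bounded, and (\ref{eq:clock}) gives $z_a(t_*)\to O$. Continuous dependence, backward in time, yields $a\to0$.

Now fix any $\delta\le\delta_0$. For large $n$ the index $\nu$ of Lemma~\ref{le:bulk} is at most $n$, and Lemma~\ref{le:layer} applies with $\phi_*=\nu\pi$. It gives
\[
(n-\nu)\varepsilon\le C\delta,\qquad\partial F_n\ge c-C\sqrt\delta .
\]
If $z_a$ is a swing-up extremal, its cost after $t_\nu$ is at most $\lambda_\nu(\frac12-E_\nu)\le C\delta\varepsilon$, by (\ref{eq:red}). Since $\delta$ is arbitrary, we conclude that $F_n'(a)>0$ for large $n$, that $n\varepsilon\to L$, and that $J/\varepsilon\to L$ along swing-up extremals.

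\subsection{Uniqueness}
By the linearization at $O$ in Appendix~\ref{ap:bulk}, there is $a_0>0$ such that, for $0<a<a_0$, the orbit $z_a$ reaches $t_{n_0}$ with $r_{n_0}<1$ and $\tau_{n_0}\le C$. The sequence in the last subsection was arbitrary. So for every large $n$, all zeros of $F_n$ lie in $(0,a_0)$ and have $F_n'>0$. Fix such an $n$.

Let $B$ be the set of $a\in(0,a_0)$ at which $F_n$ is defined and nonpositive. For $a\in B$ we have $h\ge h_n\ge c/\tau_n$ up to the phase $n\pi$. Then (\ref{eq:crude}) gives $\tau_n\le C+Cn\sqrt{\tau_n}$. Hence $\tau_n\le Cn^2$ and $h_n\ge c/n^2$ on $B$. By continuous dependence for (\ref{eq:phase}) on $[n_0\pi,n\pi]$, the set $B$ is closed in $(0,a_0)$.

Suppose that $F_n$ has two zeros $a'<a''$. Just to the right of $a'$ we have $F_n>0$. So there is a smallest $\bar a\in(a',a'']$ with $[\bar a,a'']\subset B$. Either $F_n(\bar a)<0$, or $F_n(\bar a)=0$ and $F_n'(\bar a)>0$. In both cases $F_n<0$ just to the left of $\bar a$, a contradiction. Thus $F_n$ has at most one zero. Taking $n=k-1$ and using Lemma~\ref{le:last} and Theorem~\ref{th:exist}, we arrive at the following.
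\begin{theorem}\label{th:large}
There is $k_0$ such that, for each $k\ge k_0$, there is exactly one swing-up extremal $z_{a_k}$ with $k$ swings, up to reflection. Its cost is $J_k$, and, with $L$ as in (\ref{eq:L}),
\[
\lim_{k\to\infty}kJ_k=L^2,\qquad\lim_{k\to\infty}ka_k=\sqrt{2/\pi}\,L .
\]
\end{theorem}
\begin{remark}
The costs reported in \cite{S} for $k=1,3,5,11,107$, multiplied by $10^3k$, are $7.1$, $5.7$, $5.5$, $5.5$ and $5.0$. This is consistent with the rate $1/k$. We cannot compare the constant, because $m$ and $l$ are not given there.
\end{remark}

\section{Nonexistence, instability and Floquet structure}
\subsection{Nonexistence of local minimizers}
By Theorem~\ref{th:large}, the infimum of $J$ is $0$. It is not attained, since $u=0$ leaves the system at rest. To exclude local minimizers as well, we use the fact that waiting at an equilibrium is free. The same fact underlies the infinite duration of minimum action paths in large deviation theory \cite{FW}.

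The argument applies to any smooth system $\dot x=f(x)+G(x)u$ in any dimension with $f(x_0)=0$ and $(Df(x_0),G(x_0))$ controllable. Call $u\in L^2$ admissible if its trajectory from $x_0$ converges to a given point $x_1\ne x_0$. Measure the distance between admissible controls by
\begin{equation}\label{eq:dist}
\|u-\tilde u\|_{L^2}+\sup_{t\ge0}|x(t)-\tilde x(t)| .
\end{equation}

Suppose that $u$ minimizes $J$ in an open neighborhood of itself. Let $u_\sigma=0$ on $[0,\sigma]$ and $u_\sigma(t)=u(t-\sigma)$ afterwards. This control is admissible and has the same cost. Since $x$ is uniformly continuous, $u_\sigma$ lies in the neighborhood for small $\sigma>0$. So $u_\sigma$ is a local minimizer too.

Choose $T>\sigma$ with $u_\sigma\not\equiv0$ on $[0,T]$, and consider bounded perturbations on $[0,T]$ that keep $x(T)$ fixed. The endpoint map is a submersion, because the linearization is controllable on $[0,\sigma]$. The multiplier rule gives $u_\sigma=G(x)^\top p$ on $[0,T]$, where $p$ solves the homogeneous linear adjoint equation. On $[0,\sigma]$ this reads
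\[
G(x_0)^\top e^{-tDf(x_0)^\top}p(0)=0 .
\]
Controllability gives $p(0)=0$. Hence $p\equiv0$ and $u_\sigma\equiv0$ on $[0,T]$, a contradiction. System (\ref{eq:sys}) has a controllable linearization at $(0,0)$, so we obtain the following (see Problem~\ref{p1}).
\begin{theorem}\label{th:non}
The infimum of $J$ over all swing-ups is $0$ and is not attained. No swing-up is a local minimizer for the distance (\ref{eq:dist}).
\end{theorem}
\begin{remark}
The control of a swing-up extremal is uniformly continuous and vanishes at $t=0$, so $u_\sigma\to u$ uniformly. These extremals therefore fail to be local minimizers even when $\|u-\tilde u\|_{L^\infty}$ is added to (\ref{eq:dist}). For the extremals of Theorem~\ref{th:exist}, the cheaper controls nearby must have additional swings.
\end{remark}

\subsection{Instability}
The orbits $z_{a_k}$ start at distance $a_k\to0$ from $O$ and converge to $O_+$ or $O_-$. Together with their reflections, they give the following.
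\begin{corollary}\label{co:unst}
The equilibrium $O$ lies in the closure of the stable manifold of $O_+$, and in that of $O_-$. In particular, it is unstable.
\end{corollary}
This proof does not use the normal form or the Chetaev argument of \cite{S}.

\subsection{Monodromy of the free oscillations}
Along a solution with $w\equiv0$, the variational equation of (\ref{eq:ham}) is
\begin{equation}\label{eq:var}
\delta\ddot q+U''\delta q=b^2\delta w,\qquad\delta\ddot w+U''\delta w=0 .
\end{equation}
Take an oscillation with $0<E<1/2$ and period $T(E)$, and let $f=(v,-U')^\top$ at its initial point. Differentiating the periodicity condition shows that the planar monodromy matrix is $I_2+N$, with $N=-T'(E)f\nabla E^\top$. Since $\nabla E^\top f=0$, we have $N^2=0$. By (\ref{eq:var}), the full monodromy matrix $M$ satisfies, for some matrix $K$,
\[
M-I_4=\begin{bmatrix}N&K\\0&N\end{bmatrix},\qquad(M-I_4)^3=\begin{bmatrix}0&NKN\\0&0\end{bmatrix},\qquad(M-I_4)^4=0 .
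\]
The initial value $(0,0,f^\top)$ gives $\delta w=v$, and then $\frac d{dt}(v\,\delta\dot q+U'\delta q)=b^2v^2$. Thus $\nabla E^\top Kf=\int_0^Tb^2v^2dt>0$, and $NKN\ne0$ exactly when $T'(E)\ne0$. For the pendulum (\ref{eq:pend}),
\[
T=\int_0^{2\pi}\frac{d\phi}{\xi'(q)}=\int_0^{2\pi}\Big(\frac1{1-2E\sin^2\phi}+24E\sin^2\phi\Big)^{1/2}d\phi ,
\]
whose derivative in $E$ is positive. This completes the answer to Problem~\ref{p2}.
\begin{theorem}\label{th:jordan}
All four Floquet multipliers of a free oscillation equal $1$. Its monodromy matrix is a single Jordan block if and only if $T'(E)\ne0$. For the pendulum (\ref{eq:pend}) this holds at every amplitude in $(0,\pi)$.
\end{theorem}
The doubling of the planar block parallels the even Jordan blocks known in the theory of algebraic Riccati equations \cite{LR}.

\section{Conclusions}
Under Assumption~\ref{as}, every swing-up extremal obeys an energy-pumping law whose gain is exactly $2/\int_0^tb^2dt$. There is an optimal extremal for each bound $k$ on the number of swings, one more swing always lowers the cost, and $J_k\sim L^2/k$. The unconstrained problem has no global or local minimizer.

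Uniqueness of the $k$-swing extremal is proved only for large $k$, with no explicit threshold. Whether it holds for every $k$ for the pendulum is left open.

\appendices
\section{Proof of Lemma~\ref{le:last}}
The free separatrix from $(0,1,0,0)$ converges to the hyperbolic equilibrium $O_+$. Flow the two-dimensional local stable manifold of $O_+$ backward along it for a fixed long time. The flow is transverse to $\{q=0\}$ at $(0,1,0,0)$, so near that point the resulting surface meets $\{q=0\}$ in a smooth curve.

A nonzero tangent vector of the curve gives a solution of (\ref{eq:var}) that decays as $t\to\infty$ and has $\delta q(0)=0$. The decaying solutions of $\ddot\eta+U''\eta=0$ are the multiples of $v$, and $v(0)=1$. If $\delta w(0)=0$, it follows that $\delta w\equiv0$ and then $\delta q\equiv0$. Hence $\delta w(0)\ne0$. So $\lambda=w/v$ is a coordinate on the curve, and $v=S(\lambda)$ there, with $S$ smooth and $S(0)=1$.

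An orbit starting on the curve with $\lambda>0$ lies in $\Sigma$, and its energy increases to $1/2$. By (\ref{eq:red}), it gains at least $c\lambda$ in the first unit of time. This gives $S(\lambda)\le1-c\lambda$.

Now take a swing-up extremal with $n+1$ swings, reflected so that $v(t_n)>0$. After $t_n$, $q$ increases to $q_*$ and $v^2\le1-2U(q)$. By Proposition~\ref{pr:red},
\[
\tfrac12-E_n=\int_0^{q_*}\lambda b^2v\,dq\le C\lambda_n,\qquad|w|+|\dot w|\le C\lambda_n\quad(t\ge t_n).
\]
So at $t_n$ the orbit is within $C\lambda_n$ of $(0,1,0,0)$. If $\lambda_0$ is small, after the fixed time it lies in a small neighborhood of $O_+$, and the bounds above keep it there. It is then on the local stable manifold. Its point at $t_n$ thus lies on the curve, and $r_n=S(\lambda_n)$. \hfill$\square$

\section{Proof of Lemma~\ref{le:bulk}}\label{ap:bulk}
\emph{The return map.} Let $\beta(r)=\int_0^\pi\rho(r\sin\phi)\,d\phi$. Integration by parts gives $\beta=2\alpha+r\alpha'$. By (\ref{eq:crude}), there is a small $\lambda_\delta\le\lambda_0$ such that solutions of (\ref{eq:phase}) starting at any phase in $[0,1-\delta]\times[0,\lambda_\delta]$ keep $h\ge\delta/2$ over a phase interval of length $\pi$. System (\ref{eq:phase}) is smooth there and $\pi$-periodic in $\phi$. Writing $R_i$ for smooth functions on this closed rectangle, evaluated at $(r_j,\lambda_j)$, we have
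\[
\ln\frac{r_{j+1}}{r_j}=\lambda_j\alpha(r_j)+\lambda_j^2R_1,\qquad\ln\frac{\lambda_{j+1}}{\lambda_j}=-\frac12\lambda_j\beta(r_j)+\lambda_j^2R_2 .
\]
Put $\varepsilon_j=\lambda_jr_j\sqrt{\alpha(r_j)}$ and $\ell_j=\ell(r_j)$. The identity for $\beta$ cancels the first-order change of $\ln\varepsilon_j$. So, whenever $(r_j,\lambda_j)$ lies in the rectangle,
\begin{equation}\label{eq:map}
\ln\varepsilon_{j+1}=\ln\varepsilon_j+\lambda_j^2R_3,\qquad\ell_{j+1}=\ell_j+\varepsilon_j(1+\lambda_jR_4).
\end{equation}
We decrease $\lambda_\delta$ so that $|\lambda R_4|\le1/2$. Since $u^2dt=\lambda r\sqrt\alpha\,d\ell$, the cost of this step is
\begin{equation}\label{eq:step}
\varepsilon_j(\ell_{j+1}-\ell_j)(1+O_\delta(\lambda_j)).
\end{equation}

Let $X_j=\partial\ln\ell_j$, $Y_j=\partial\ln\varepsilon_j$ and $W_j=\max\{|X_j-1|,|Y_j-1|\}$. Then
\begin{equation}\label{eq:XY}
\partial r_j=\ell_j\sqrt{\alpha(r_j)}\,X_j,\qquad\partial\ln\lambda_j=Y_j-\frac{\beta(r_j)}{2r_j\alpha(r_j)}\,\partial r_j .
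\end{equation}
Both are $O_\delta(1+W_j)$, because $\ell(r)$ is comparable to $r$. Put $\vartheta_j=1-\ell_j/\ell_{j+1}\in[0,1]$, and note that $\vartheta_j\le C\lambda_j$. Differentiating (\ref{eq:map}) gives
\[
Y_{j+1}=Y_j+O_\delta(\lambda_j^2(1+W_j)),\qquad X_{j+1}=(1-\vartheta_j)X_j+\vartheta_jY_j+O_\delta(\lambda_j^2(1+W_j)).
\]
Therefore
\begin{equation}\label{eq:W}
1+W_{j+1}\le(1+C_\delta\lambda_j^2)(1+W_j).
\end{equation}

\emph{The first swings.} Fix $N$ so large that (\ref{eq:lam}) gives $\lambda_N\le\lambda_\delta$. On bounded time intervals, $z_a/a$ extends analytically to $a=0$. Its value there is the solution
\[
w=\sin t,\qquad q=\tfrac12(\sin t-t\cos t)
\]
of the linearized system, and $\tau\to t$. Thus $t_N$ tends to the $N$th positive root $\sigma_N$ of $\tan t=t$, which is a simple zero of this $q$. So $\ell_N/a$ and $\varepsilon_N/a$ extend smoothly to $a=0$ with positive values. Using $\lambda_Nr_N=|w(t_N)|$, we find that, as $a\to0$,
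\[
\varepsilon_N/\varepsilon\to|\sin\sigma_N|=1+O(N^{-2}),\qquad W_N\to0,\qquad\ell_N=O_N(a),\qquad\int_0^{t_N}u^2dt=O_N(a^2).
\]

\emph{Iteration.} By (\ref{eq:lam}), $\sum_{j\ge N}\lambda_j^2\le C/N$. Let $a$ be small, depending on $N$ and $\delta$. Then (\ref{eq:map}) and (\ref{eq:W}) show that, for $j\ge N$ and as long as $r_j\le1-\delta$,
\[
\varepsilon_{j+1}=\varepsilon(1+O_\delta(1/N)),\qquad\ell_{j+1}-\ell_j=\varepsilon(1+O_\delta(1/N)),\qquad W_{j+1}=O_\delta(1/N).
\]
Hence $\nu$ exists and $r_\nu\to1-\delta$. Sum the increments of $\ell$ and the costs (\ref{eq:step}), let $a\to0$, and then let $N\to\infty$. This gives the two limits in the lemma, as well as $\varepsilon_\nu/\varepsilon\to1$ and $W_\nu\to0$. The remaining bounds follow from (\ref{eq:XY}), since $r_\nu\ge1/2$, $c\le\alpha\le C$ and $\beta\le Ch^{-1/2}$. \hfill$\square$

\section{Proof of Lemma~\ref{le:layer}}
On $[\phi_*,n\pi]$ we have $r\ge1/2$ and $\lambda\ge\lambda_n$. Also $\rho\cos^2\phi\ge c$ when $\phi$ is near a multiple of $\pi$. By (\ref{eq:phase}), $r$ gains at least $c\lambda_n$ over each phase interval of length $\pi$. Since $h_n=1-S(\lambda_n)\ge c\lambda_n$,
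\begin{equation}\label{eq:h}
h(\phi)\ge c\lambda_n(1+n\pi-\phi).
\end{equation}
At $\phi=\phi_*$ this gives $\lambda_n(1+n\pi-\phi_*)\le C\delta$, and so the second claim.

We have $D^2\ge(\cos^2\phi+h)/2$, and $\int_0^\pi(\cos^2\phi+\eta)^{-1}d\phi\le\pi/\sqrt\eta$ for $\eta>0$. Summing over intervals of length $\pi$ and using (\ref{eq:h}), we obtain
\begin{equation}\label{eq:int}
\lambda_n\int_{\phi_*}^{n\pi}(h^{-1/2}+D^{-2})\,d\phi\le C\sqrt{\lambda_n(1+n\pi-\phi_*)}\le C\sqrt\delta .
\end{equation}
By (\ref{eq:crude}), $\tau_n-\tau(\phi_*)\le C\sqrt\delta\,\tau_n$. For small $\delta_0$ this gives $\lambda\le2\lambda_n$ on $[\phi_*,n\pi]$, which is the first claim.

Put $\zeta_1=\partial r$ and $\zeta_2=\partial\ln\lambda$. By (\ref{eq:rho}), $|\partial Q|\le C\lambda(|\zeta_1|/D^3+|\zeta_2|/D)$. Differentiating (\ref{eq:phase}) and using $\cos^2\phi\le D^2$ and $\sqrt h\le D\le1$, we get
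\[
\Big|\frac{d\zeta_1}{d\phi}\Big|\le C\lambda\Big(\frac{|\zeta_1|}{D}+|\zeta_2|\Big)\le C\lambda h^{-1/2}Z,\qquad\sqrt h\,\Big|\frac{d\zeta_2}{d\phi}\Big|\le C\lambda D^{-2}Z .
\]
As $h$ decreases, $dZ/d\phi\le C\lambda_n(h^{-1/2}+D^{-2})Z$ almost everywhere. Gronwall's inequality and (\ref{eq:int}) give $Z\le CZ(\phi_*)$ on $[\phi_*,n\pi]$, and then
\[
|\zeta_1(n\pi)-\zeta_1(\phi_*)|\le C\sqrt\delta\,Z(\phi_*).
\]
Finally, $\partial F_n=\zeta_1(n\pi)-S'(\lambda_n)\lambda_n\zeta_2(n\pi)$. Since $c\lambda_n\le h_n\le\delta$,
\[
\lambda_n|\zeta_2(n\pi)|\le C\lambda_nh_n^{-1/2}Z(\phi_*)\le C\sqrt\delta\,Z(\phi_*).
\]
This proves the third claim. \hfill$\square$

\end{document}
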